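# A short construction of an optimal superfarthingale over an SCT₃ space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Miyabe's theorem that there is an optimal c.e. superfarthingale over every computable topological space satisfying the separation axiom SCT₃. A positive c.e. function is approximated by pairs of step functions lying strictly below it. The smaller function of each pair is lower semicomputable and the larger is upper semicomputable. The gambler bets the smaller whenever he can afford the larger. No metric and no error estimate is needed. For completeness we also derive the almost-sure convergence of the induced predictions when the outcomes are governed by a normalized non-negative c.e. farthingale.

## 1 Introduction

Solomonoff's theory of prediction over a finite alphabet rests on two facts [10, 16]. One c.e. semimeasure dominates all the others up to constant factors, and its predictions almost surely approach those of any computable source. Miyabe [9] carried both facts over to outcomes in a computable topological space satisfying SCT₃. The role of the semimeasure is played there by a superfarthingale [2], the capital of a gambler who bets against announced forecasts. The main work is the existence of an optimal superfarthingale [9, Theorem 5], from which convergence [9, Theorem 6] follows quickly.

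The purpose of this paper is a simpler proof of the existence theorem under the same hypothesis (Theorem 1). The outline is the classical one [16]: list all c.e. functions, trim each to a superfarthingale, and mix the results. The difficulty is the trimming. We must verify that the price of a bet, which is an integral, is below the current capital. However, the measure of an open set can in general be approximated only from below.

Two ways around this are known. Miyabe approximates an open set by smaller ones whose measures are found to a prescribed precision. He applies this to all level sets of a function, controls the sum of the errors, and makes room for them by passing to strict superfarthingales [9, Lemmas 1, 2 and 4].

The other way is to approximate by continuous functions with computable integrals. Hoyrup and Rojas [7] obtained an optimal uniform test over any computable metric space in this manner, removing a hypothesis of Gács [4]; see also [1]. Gács [5, Section 4.1] gives a version with parameters and a c.e. bound on the integral, which is the trimming result closest to ours. To use this method over an SCT₃ space, one first needs the effective Urysohn lemma or computable metrization [6, 14]. For binary outcomes, an optimal superfarthingale is due to Vovk and Shen [13].

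Our observation is that the price of a bet need not be known to any precision. We pair the bet $f^-$ with a step function $f^+\ge f^-$ built from closed sets, so that its integral can be approximated from above, and we charge the price of $f^+$. The overcharge is never estimated. It is harmless because $f^+$ still lies strictly below the positive superfarthingale that we want to reproduce. The trimming then becomes the single formula (3). Error estimates, strict superfarthingales and continuous functions all disappear, and we use no result of [9] and no metrization theorem.

Several ingredients are borrowed. The sets $G_k^\pm$ in Lemma 1 occur at the start of the proof of [9, Lemma 1], and trimming one round at a time is the plan of [9, Lemma 5]. Writing a c.e. function as a supremum of step functions is standard [4, 7]. The convergence argument (Theorem 2) is that of [9], and goes back to Vovk [12] and to Hutter and Muchnik [8, Lemma 4]. We include it for completeness and claim no simplification of it.

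Section 2 fixes the definitions. Section 3 constructs the step functions. Section 4 proves existence and convergence.

## 2 Preliminaries

### 2.1 Game-theoretic probability

For background see [2, 11]. Let $\mathcal M$ be the set of Borel probability measures on a topological space $X$. A *history* is an element $(p_1,x_1,\dots,p_n,x_n)$ of $\Pi^\diamond=(\mathcal M\times X)^*$. The empty history is $\Lambda$. For an infinite sequence $\pi=(p_1,x_1,p_2,x_2,\dots)$, the history of its first $n$ rounds is $\pi^n$.

**Definition 1 (superfarthingale).** A non-negative *superfarthingale* is a function $V:\Pi^\diamond\to[0,\infty]$, Borel in the last outcome, such that
$$\int_X V(\sigma,p,x)\,dp(x)\le V(\sigma)\qquad(\sigma\in\Pi^\diamond,\ p\in\mathcal M).\tag{1}$$
It is a *farthingale* if equality always holds.

### 2.2 Computable topology

We follow [14, 15]. A *computable topological space* $\mathbf X=(X,\tau,\beta,\nu)$ is a $T_0$-space $(X,\tau)$ with a base $\beta$ and a notation $\nu$ of $\beta$ by a computable set of words. It is required that from $u$ and $v$ one can enumerate base sets whose union is $\nu(u)\cap\nu(v)$.

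**Definition 2 (SCT₃).** The space $\mathbf X$ is SCT₃ if there are a c.e. set $R\subseteq\operatorname{dom}(\nu)^2$ and closed sets $C_{u,w}$, for $(u,w)\in R$, such that
$$\nu(w)=\bigcup\{\nu(u):(u,w)\in R\},\qquad \nu(u)\subseteq C_{u,w}\subseteq\nu(w),$$
and from $(u,w)\in R$ one can enumerate base sets whose union is $X\setminus C_{u,w}$.

The letter $G$ always denotes a finite union of base sets, and $a,q$ denote rationals. A *name* of $x\in X$ lists all $u$ with $x\in\nu(u)$. A *name* of $p\in\mathcal M$ lists all $(G,a)$ with $p(G)>a$. Lists may be in any order and may contain repetitions and blanks. Up to computable translation, these are the representations $\delta$ and $\delta_A$ of [9], since the bounds on $p(X)$ in a $\delta_A$-name say nothing when $p(X)=1$.

We identify a point with the unit mass at that point. The two kinds of name translate into each other, because $x\in G$ iff $x(G)>0$. A history is then a tuple $\sigma=(\sigma_1,\dots,\sigma_{2n})$ of probability measures. Its name consists of its length and a list of all the *conditions*
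$$\sigma_i(G)>a$$
that it satisfies. A *box* is the set of histories of a given length that satisfy a given finite list of conditions. Boxes and finite unions are always given by such finite descriptions.

A property is *semidecidable* if some machine, given any names of the arguments, halts exactly when the property holds. An extended real function $f$ is *c.e.* if $q<f(z)$ is semidecidable in $(q,z)$. We need two standard facts.

**(F1)** *If $P(q,\sigma)$ is semidecidable, there is a c.e. set $S$ of pairs $(q,B)$, with $B$ a box, such that $\{\sigma:P(q,\sigma)\}=\bigcup\{B:(q,B)\in S\}$ for each $q$.*

Indeed, run the machine on every $q$, every length and every finite list of conditions. When it halts without reading past the list, enumerate $q$ together with the box of that list. This works because a finite list begins some name of $\sigma$ exactly when $\sigma$ lies in its box.

**(F2)** *If $P(z,x)$ is semidecidable, where $x\in X$, then $O_z=\{x:P(z,x)\}$ is open and $p(O_z)$ is c.e. in $(z,p)$.*

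Given a name of $z$, the same search writes $O_z$ as an enumerated union of finite intersections of base sets, and hence of base sets. Now $p(O_z)>a$ iff $p(G)>a$ for some finite subunion $G$.

In particular, a c.e. function on $\Pi^\diamond$ is Borel in the last outcome.

## 3 Approximation

Throughout this section $\mathbf X$ is an SCT₃ space. We approximate boxes first, and then functions.

### 3.1 Approximation of a box

**Lemma 1.** *For each box $B$ and $k\ge1$ there are sets*
$$B_k^-\subseteq B_k^+\subseteq B\qquad\text{with }B_k^-\uparrow B$$
*such that $\sigma\in B_k^-$ and $\sigma\notin B_k^+$ are semidecidable in $(B,k,\sigma)$.*

*Proof.* For $G=\nu(w_1)\cup\dots\cup\nu(w_m)$, consider the pairs $(u,w_j)$ enumerated into $R$ within $k$ steps. Let $G_k^-$ be the union of the corresponding sets $\nu(u)$, and $G_k^+$ the union of the sets $C_{u,w_j}$. Then $G_k^-\subseteq G_k^+\subseteq G$ and $G_k^-\uparrow G$. Moreover $x\notin G_k^+$ is semidecidable.

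Replace each condition $\sigma_i(G)>a$ of $B$ by
$$\sigma_i(G_k^-)>a+\tfrac1k\quad\text{to define }B_k^-,\qquad\quad \sigma_i(G_k^+)\ge a+\tfrac1k\quad\text{to define }B_k^+.$$
The inclusions are immediate, and $B_k^-\uparrow B$ because $\sigma_i(G_k^-)-\frac1k\uparrow\sigma_i(G)$. The set $B_k^-$ is a box, so membership in it is semidecidable. A condition of $B_k^+$ fails iff $\sigma_i(X\setminus G_k^+)>1-a-\frac1k$, which is semidecidable by (F2). ∎

### 3.2 Computable enumeration

Let $S_1,S_2,\dots$ be an effective enumeration of the c.e. sets of pairs $(q,B)$ with $q>0$ and $B$ a box. Let $S_{e,k}$ be the finite part of $S_e$ enumerated within $k$ steps. With the convention $\max\emptyset=0$, put
$$f_{e,k}^\pm(\sigma)=\max\{q:(q,B)\in S_{e,k},\ \sigma\in B_k^\pm\},\qquad I_{e,k}(\sigma,p)=\int_X f_{e,k}^+(\sigma,p,x)\,dp(x).\tag{2}$$
Both step functions are bounded. By Lemma 1, $f_{e,k}^-\le f_{e,k}^+$, and $f_{e,k}^-$ is non-decreasing in $k$ and c.e. uniformly in $e,k$.

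**Lemma 2.**

(i) *The inequality $I_{e,k}(\sigma,p)<a$ is semidecidable in $(e,k,\sigma,p,a)$.*

(ii) *For each c.e. function $W:\Pi^\diamond\to(0,\infty]$ there is $e$ such that $f_{e,k}^-\uparrow W$ and $f_{e,k}^+(\sigma)<W(\sigma)$ for all $k$ and $\sigma$.*

*Proof.* (i) Let $q_1<\dots<q_m$ be the first components of the pairs in $S_{e,k}$, and let $q_0=0$. For $j\ge1$, the inequality $f_{e,k}^+(\sigma,p,x)<q_j$ says that $(\sigma,p,x)\notin B_k^+$ for each of the finitely many $(q,B)\in S_{e,k}$ with $q\ge q_j$. This is semidecidable. Now apply (F2) to the terms of
$$I_{e,k}(\sigma,p)=\sum_{j=1}^m(q_j-q_{j-1})\Bigl(1-p\{x:f_{e,k}^+(\sigma,p,x)<q_j\}\Bigr).$$

(ii) By (F1), choose $e$ with $\{W>q\}=\bigcup\{B:(q,B)\in S_e\}$ for all $q>0$. The convergence follows from $B_k^-\uparrow B$. The strict inequality follows from $B_k^+\subseteq B$ and $W>0$. ∎

## 4 Optimal superfarthingale

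### 4.1 The existence of an optimal superfarthingale

Write $\mathcal V$ for the set of non-negative c.e. superfarthingales with initial value $1$.¹

**Definition 3.** A non-negative c.e. superfarthingale $V$ is *optimal* if each $W\in\mathcal V$ satisfies $W\le cV$ on all of $\Pi^\diamond$ for some constant $c$.

**Theorem 1 (Miyabe [9, Theorem 5]).** *Over every SCT₃ space, $\mathcal V$ contains an optimal superfarthingale.*

*Proof.* Put $V_e(\Lambda)=1$ and, with the convention $\sup\emptyset=0$,
$$V_e(\sigma,p,x)=\sup\bigl\{f_{e,k}^-(\sigma,p,x)\ :\ k\ge1,\ I_{e,k}(\sigma,p)<V_e(\sigma)\bigr\}.\tag{3}$$
Call $k$ *affordable* at $(\sigma,p)$ if it satisfies the inequality in (3).

*The functions $V_e$ are uniformly c.e.* For $q\ge0$, we have $q<V_e(\sigma,p,x)$ iff there are $k$ and $a$ with
$$q<f_{e,k}^-(\sigma,p,x),\qquad I_{e,k}(\sigma,p)<a,\qquad a<V_e(\sigma).$$
This is semidecidable by Lemma 2(i) and recursion on the length of the history.

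*Each $V_e$ is a superfarthingale.* Fix $(\sigma,p)$. The set of affordable $k$ does not depend on $x$, and each such $k$ satisfies
$$\int_X f_{e,k}^-(\sigma,p,x)\,dp(x)\le I_{e,k}(\sigma,p)<V_e(\sigma).$$
Since $f_{e,k}^-$ is non-decreasing in $k$, monotone convergence gives (1). If no $k$ is affordable, (1) is trivial.

*Each everywhere positive $W\in\mathcal V$ equals some $V_e$.* Take $e$ from Lemma 2(ii). We have $V_e(\Lambda)=W(\Lambda)$. Suppose that $V_e(\sigma)=W(\sigma)$. Since $f_{e,k}^+$ is bounded and everywhere strictly below $W$,
$$I_{e,k}(\sigma,p)<\int_X W(\sigma,p,x)\,dp(x)\le W(\sigma)=V_e(\sigma)$$
for all $k$ and $p$, even if $W$ takes infinite values. So every $k$ is affordable, and $V_e(\sigma,p,x)=W(\sigma,p,x)$.

Finally let $V=\sum_{e\ge1}2^{-e}V_e$. The first two steps show that $V\in\mathcal V$. For any $W\in\mathcal V$, the function $(1+W)/2$ is a positive member of $\mathcal V$, so it equals some $V_e$. Therefore $W\le2V_e\le2^{e+1}V$. ∎

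*Remark.* We approximate on the whole history, and not only on the last outcome, so that (3) does not depend on the choice of names. Trimming each bet separately, as in [9, Lemma 2], cannot be made independent of names.

To see this, note that a single-valued computable operator on functions $\{0,1\}\to[0,\infty]$, given by approximations from below, is monotone. Take the uniform measure and capital $1$. An operator that preserves all bets of price less than $1$ preserves $(\frac32,0)$ and $(0,\frac32)$. It therefore sends $(\frac32,\frac32)$ to a bet of price at least $\frac32$. So the operator in [9] has to be read as acting on names, and its use in [9, Lemma 5] calls for a further argument that the result is a function of the history. Formula (3) needs no such argument.

¹ The type displayed in [9, Section 5.1] also supplies a lower semicontinuous function on $X$ for each past round, although a superfarthingale has no such argument. This does not enlarge $\mathcal V$. If that function is arbitrary, we may supply the zero function. If it is the earlier bet $V(\pi^{i-1},p_i,\cdot)$, the machine can produce a name of it recursively.

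### 4.2 Convergence to a measure

Let $V$ be optimal with $V(\Lambda)<\infty$, for example the function just constructed. Let $W$ be a non-negative c.e. farthingale with $0<W(\Lambda)<\infty$. Dividing $W$ by a large integer and raising its initial value to $1$ gives a member of $\mathcal V$. Hence $W\le cV$ for some $c>0$.

Call a sequence $\pi$ *regular* if all $V(\pi^n)$ and $W(\pi^n)$ lie in $(0,\infty)$, so that the following quotients are defined:
$$v_n(x)=\frac{V(\pi^{n-1},p_n,x)}{V(\pi^{n-1})},\qquad w_n(x)=\frac{W(\pi^{n-1},p_n,x)}{W(\pi^{n-1})}.$$
The prediction of $V$ is the measure $d\xi_n=v_n\,dp_n$, of mass at most $1$. The farthingale $W$ induces the probability measure $d\mu_n=w_n\,dp_n$. Put
$$h_n=\int_X(\sqrt{v_n}-\sqrt{w_n})^2\,dp_n,\qquad Y_n=\sqrt{\frac{V(\pi^n)}{W(\pi^n)}}\;\exp\Bigl(\frac12\sum_{i=1}^nh_i\Bigr).$$
By the Cauchy–Schwarz inequality, $|\xi_n(A)-\mu_n(A)|\le2\sqrt{h_n}$ for every Borel set $A$.

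**Theorem 2 (Miyabe [9, Theorem 6]).** *Let $V$ and $W$ be as above.*

(i) *If $\pi$ is regular and $\sup_nY_n<\infty$, then $h_n\to0$.*

(ii) *Suppose that $\pi$ is a stochastic process in which $x_n$ has conditional distribution $\mu_n$ given $\pi^{n-1}$ and $p_n$. Then almost surely $\pi$ is regular and $h_n\to0$.*

*Proof.* From $W\le cV$ we get
$$\exp\Bigl(\frac12\sum_{i=1}^nh_i\Bigr)\le\sqrt c\;Y_n.\tag{4}$$
If $Y_n$ is bounded, then $\sum_ih_i<\infty$. This proves (i).

For (ii), suppose that $V(\pi^{n-1})$ and $W(\pi^{n-1})$ lie in $(0,\infty)$. The sets $\{w_n=0\}$ and $\{v_n=\infty\}$ are $\mu_n$-null, and $W\le cV$. Hence $V(\pi^n)$ and $W(\pi^n)$ almost surely lie in $(0,\infty)$. By induction, $\pi$ is almost surely regular.

Expanding the square in $h_n$ gives $\int\sqrt{v_nw_n}\,dp_n\le1-h_n/2\le\exp(-h_n/2)$. Since $h_n$ does not depend on $x_n$, integration over $x_n$ yields the superfarthingale inequality
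$$\int_XY_n\,d\mu_n=Y_{n-1}\exp(h_n/2)\int_X\sqrt{v_nw_n}\,dp_n\le Y_{n-1}.$$
Thus $\mathbb E\,Y_n\le Y_0$. By (4) and monotone convergence,
$$\mathbb E\exp\Bigl(\frac12\sum_{i=1}^\infty h_i\Bigr)\le\sqrt c\;Y_0<\infty,$$
so $\sum_ih_i<\infty$ almost surely. ∎
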